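\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Example}[theorem]{Example}
\newenvironment{definition}{\begin{Definition}\upshape}{\end{Definition}}
\newenvironment{example}{\begin{Example}\upshape}{\end{Example}}
\newproof{proof}{Proof}

\newcommand{\myend}{\mbox{}\hfill{\scriptsize$\blacksquare$}}
\newcommand{\dia}[1]{\langle#1\rangle}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mZ}{\mathcal{Z}}
\newcommand{\fand}{\otimes}
\newcommand{\fto}{\Rightarrow}
\newcommand{\feq}{\Leftrightarrow}
\newcommand{\SA}{\Sigma_A}
\newcommand{\SP}{\Sigma_P}
\newcommand{\fK}{\mathit{fK}^0}
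\newcommand{\fPDL}{\mathit{fPDL}}
\newcommand{\up}{{\uparrow}}

\journal{arXiv}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Exact Conditions for the Hennessy-Milner Property of Fuzzy Dynamic Logics with Arbitrary Connectives over Complete Residuated Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyen characterized fuzzy bisimulations over residuated lattices by fragments of the fuzzy propositional dynamic logic $\fPDL$ with truth constants. His characterization admits implication and tests only over Heyting algebras, and its Hennessy-Milner part assumes that the multiplication is continuous. In this article, we treat the full logic, as well as logics with arbitrary additional connectives, over complete residuated lattices. Each set of connectives determines a set of admissible degrees, which for $\fPDL$ are the idempotent elements. We prove that formulas are invariant under the fuzzy bisimulations with admissible values, in all models. We then give necessary and sufficient conditions on the lattice and the connectives under which the greatest such bisimulation equals logical similarity over all signatures. One condition is for image-finite models, and one is for witnessed and modally saturated models. Both hold for $\fPDL$ under every continuous t-norm. For finite models over a finite signature, $\fPDL$ has the Hennessy-Milner property over every complete Heyting algebra, and it has the property over a complete linear residuated lattice exactly when $b \fand \inf_n a^n = \inf_n (b \fand a^n)$ for all $a$ and $b$.
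\end{abstract}

\end{frontmatter}

\section{Introduction}

A logical characterization of bisimulation has two parts. Modal formulas are invariant under bisimulations, and in suitable models, states that no formula separates are bisimilar~\cite{HM85}. In fuzzy Kripke models both parts can be graded. The {\em logical similarity} of two states is the degree to which all formulas have equal values at them, and one asks whether it is the greatest fuzzy bisimulation.

Positive answers were given for the G\"odel semantics by Fan and Liau~\cite{FanLiau}, Fan~\cite{Fan} and Nguyen {\em et al.}~\cite{NguyenDL}, and for linear Heyting algebras by Stankovi\'c {\em et al.}~\cite{SCI}. Nguyen~\cite{Nguyen} passed to general residuated lattices and the fuzzy propositional dynamic logic $\fPDL$. His Theorem~4.1 gives invariance for witnessed models, provided that the lattice is linear if union of programs is used, and is a Heyting algebra if implication or tests are used. His Theorem~5.2 gives the Hennessy-Milner property for a fragment $\fK$ and for witnessed and modally saturated models, provided that the lattice is complete and its multiplication $\fand$ distributes over infima.

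The restriction to Heyting algebras excludes the full logic for every t-norm except the minimum. It is still present in the recent work~\cite{NguyenMin}. It cannot just be deleted, since implication, tests and the strong conjunction $\&$ all break invariance under the {\L}ukasiewicz and product t-norms \cite[Remarks~4.5 and~4.6]{Nguyen}. Crisp bisimulations do not fill the gap either: the logical similarity of $\fPDL$ can lie strictly between the greatest crisp bisimulation and the greatest fuzzy one (Example~\ref{ex:lattices}).

We show that it is enough to restrict the {\em values} of a bisimulation. Let $\mL$ be a complete residuated lattice and $\Omega$ any set of finitary operations on it, used as additional connectives. As in~\cite{Nguyen}, every truth value is available as a constant. We associate with $\Omega$ a family of filters of $\mL$, the $\Omega$-filters, and a set $D_\Omega$ of admissible degrees. An $\Omega$-bisimulation is a fuzzy bisimulation, in the sense of relational composition~\cite{CIDB}, with values in $D_\Omega$. All degrees are admissible for $\fK$, and the idempotent ones are admissible for $\fPDL$. Our results are the following.
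\begin{itemize}
\item Formulas are invariant under $\Omega$-bisimulations between arbitrary models (Theorem~\ref{thm:inv}).
\item Logical similarity is the greatest $\Omega$-bisimulation for all image-finite models over all signatures if and only if every $\Omega$-filter $F$ satisfies
\[
\inf F \in D_\Omega \quad\text{and}\quad \inf_{f \in F}\,(c \lor b \fand f) = c \lor b \fand \inf F \ \text{ for all } b,c.
\]
For witnessed and modally saturated models, the exact condition is the same one with $c=0$ (Theorems~\ref{thm:HM} and~\ref{thm:nec}). Over $[0,1]$, one action and one proposition suffice for the necessity, even when the logic has the iteration operator.
\item In particular, under every continuous t-norm and for modally saturated models, the logical similarity of $\fPDL$, with or without $\&$, is the greatest fuzzy bisimulation with idempotent values (Corollary~\ref{cor:tnorm}).
\item For finite models over a finite signature, $\fPDL$ has the Hennessy-Milner property over a linear $\mL$ if and only if $\fand$ distributes over the infima $\inf_n a^n$. It also has the property over every complete Heyting algebra (Theorem~\ref{thm:fin}).
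\end{itemize}
Theorem~5.2 of~\cite{Nguyen} follows from the case $\Omega=\emptyset$ of Theorem~\ref{thm:HM}.

Section~\ref{sec:prel} fixes the notation, and Section~\ref{sec:bis} introduces $\Omega$-bisimulations. Invariance is treated in Section~\ref{sec:inv} and the Hennessy-Milner property in Section~\ref{sec:HM}. We compare our results with earlier ones in Section~\ref{sec:rw} and conclude in Section~\ref{sec:conc}. One model construction is deferred to the appendix.

\section{Preliminaries}
\label{sec:prel}

Apart from the additional connectives, the notation of this section follows~\cite{Nguyen}.

\subsection{Residuated Lattices and Filters}

Throughout, $\mL = \dia{L,\leq,\fand,\fto,0,1}$ is a {\em complete residuated lattice}. That is, $\dia{L,\leq}$ is a complete lattice with bounds $0$ and $1$, $\dia{L,\fand,1}$ is a commutative monoid, and $a \fand b \leq c$ iff $a \leq (b \fto c)$. It is {\em linear} if $\leq$ is total, and a {\em Heyting algebra} if $\fand = \land$. The latter holds iff every $a \in L$ is {\em idempotent}, i.e., $a \fand a = a$. We write $a^n$ for powers under $\fand$ and $a \feq b$ for $(a \fto b) \land (b \fto a)$. The operator $\fand$ binds more tightly than $\lor$.

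We use the standard laws of residuation~\cite{Belohlavek,Hajek}. In particular, $\fand$ distributes over suprema, $(1 \feq a) = a$, and $d \leq (a \feq b)$ iff $d \fand a \leq b$ and $d \fand b \leq a$. The last fact yields
\begin{align}
(a \feq b) \fand (b \feq c) &\leq (a \feq c), \label{eq:trans}\\
\textstyle\inf_i\,(a_i \feq b_i) &\leq \textstyle(\inf_i a_i \feq \inf_i b_i) \land (\sup_i a_i \feq \sup_i b_i), \label{eq:lat}\\
(a \feq b) \fand (a' \feq b') &\leq (a \fand a' \feq b \fand b') \land ((a \fto a') \feq (b \fto b')). \label{eq:mult}
\end{align}

A {\em filter} is a non-empty upward closed set $F \subseteq L$ that is closed under $\land$. It need not be closed under $\fand$. An example is $\up d = \{a \in L \mid a \geq d\}$. We write $a \sim_F b$ if $(a \feq b) \in F$. By \eqref{eq:lat} and \eqref{eq:mult}, the relation $\sim_F$ is preserved by $\land$, by $\lor$, and by the maps $a \mapsto (c \fto a)$ and $a \mapsto (a \fto c)$.

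\subsection{Fuzzy Modal Logics}

A {\em signature} consists of non-empty sets $\SA$ of actions and $\SP$ of propositions. Let $\Omega$ be a set of finitary operations on $L$, called {\em connectives}. The formulas of $\fK_\Omega$ are
\[
\varphi ::= a \mid p \mid \varphi \land \varphi \mid a \to \varphi \mid \varphi \to a \mid o(\varphi,\ldots,\varphi) \mid \dia{\varrho}\varphi,
\]
where $a \in L$, $p \in \SP$, $o \in \Omega$ and $\varrho \in \SA$. The logic $\fPDL_\Omega$ has in addition the constructors $\varphi \lor \psi$, $\dia{\alpha}\varphi$ and $[\alpha]\varphi$. Its programs $\alpha$ are built by $\circ$, $\cup$ and $^*$ from actions and, if ${\fto} \in \Omega$, from tests $\varphi?$. In formulas, the connectives $\fto$ and $\fand$ are written $\to$ and $\&$.

An {\em $\Omega$-logic} is any set $\Lambda$ of formulas with $\fK_\Omega \subseteq \Lambda \subseteq \fPDL_\Omega$. The logics $\fK$ and $\fPDL$ of~\cite{Nguyen} are $\fK_\emptyset$ and $\fPDL_{\{\fto\}}$. A fragment $\fPDL^{-\Phi}$ of~\cite{Nguyen} is an $\emptyset$-logic if it lacks both implication and tests. Otherwise it is a $\{\fto\}$-logic, once $\varphi \to \psi$ is identified with $[\varphi?]\psi$.

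A {\em (fuzzy Kripke) model} $\mM$ consists of a non-empty set $\Delta$ of states, a map $p : \Delta \to L$ for each proposition and a map $\varrho : \Delta \times \Delta \to L$ for each action. The model is always clear from the states, so we omit it from the notation. Primed states belong to a second model $\mM'$ with domain $\Delta'$. Constants and connectives are evaluated statewise, and
\begin{align*}
(\alpha \cup \beta)(x,y) &= \alpha(x,y) \lor \beta(x,y), &
(\alpha \circ \beta)(x,y) &= \textstyle\sup_z \alpha(x,z) \fand \beta(z,y),\\
(\dia{\alpha}\varphi)(x) &= \textstyle\sup_y \alpha(x,y) \fand \varphi(y), &
([\alpha]\varphi)(x) &= \textstyle\inf_y\, (\alpha(x,y) \fto \varphi(y)).
\end{align*}
Further, $(\varphi?)(x,y)$ is $\varphi(x)$ if $x=y$ and $0$ otherwise, and $\alpha^*$ is the supremum of the identity relation and the powers $\alpha \circ \cdots \circ \alpha$. Since $b = \inf_a ((b \fto a) \fto a)$, we have
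\begin{equation}
([\alpha]\varphi)(x) = \inf_{a \in L} \big( (\dia{\alpha}(\varphi \to a))(x) \fto a \big). \label{eq:box}
\end{equation}
The {\em logical similarity} of $\Lambda$ between $\mM$ and $\mM'$ is
\[ E_\Lambda(x,x') = \inf \{ \varphi(x) \feq \varphi(x') \mid \varphi \in \Lambda \}. \]

For a word $s = s_1 \cdots s_k$ of actions and tests, let $\dia{s}\varphi = \dia{s_1}\cdots\dia{s_k}\varphi$ and $[s]\varphi = [s_1]\cdots[s_k]\varphi$.

\begin{lemma}\label{lem:words}
For every program $\alpha$ there are a number $K \geq 1$ and a set $W(\alpha)$ of words over the actions and tests of $\alpha$ such that no word of $W(\alpha)$ contains $K$ consecutive tests and, in every model, $\dia{\alpha}\varphi = \sup_{s \in W(\alpha)} \dia{s}\varphi$ and $[\alpha]\varphi = \inf_{s \in W(\alpha)} [s]\varphi$ for all $\varphi$.
\end{lemma}

\begin{proof}
Read $\alpha$ as a regular expression whose letters are actions and outermost tests. Since $\fand$ distributes over suprema, both identities hold when $s$ ranges over its language. Take a finite automaton for this language, with $K$ states. An accepting run makes a loop within any block of $K$ consecutive tests. Deleting the loop gives a shorter accepted word, and it neither decreases $\dia{s}\varphi$ nor increases $[s]\varphi$. Hence the words with such a block can be discarded.
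\myend
\end{proof}

A state $y$ is a {\em $\varrho$-successor} of $x$ if $\varrho(x,y) > 0$. Relative to $\Omega$, a model is
\begin{itemize}
\item {\em image-finite} if each state has finitely many $\varrho$-successors, for each $\varrho$;
\item {\em witnessed} if the supremum defining $(\dia{\varrho}\varphi)(x)$ is attained for all $\varrho$, $x$ and $\varphi \in \fK_\Omega$;
\item {\em modally saturated} if, for all $a$, $\varrho$, $x$ and $\Gamma \subseteq \fK_\Omega$, the inequalities $\varrho(x,y) \fand \varphi(y) \geq a$ with $\varphi \in \Gamma$ have a common solution $y$ whenever any finitely many of them do.
\end{itemize}
Finite models are clearly modally saturated. The definition of a witnessed model in~\cite{Nguyen} asks for attainment only when the set of values is infinite. The two readings agree for linear $\mL$, and the proof of \cite[Theorem~5.2]{Nguyen} uses the one above. We understand that theorem accordingly; Example~\ref{ex:lattices}(4) shows that this is necessary.

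\section{Fuzzy Bisimulations with Admissible Values}
\label{sec:bis}

This section identifies the degrees of similarity that a set of connectives respects, and defines the corresponding bisimulations.

\begin{definition}
A filter $F$ is an {\em $\Omega$-filter} if every $o \in \Omega$ preserves $\sim_F$, that is, $o(a_1,\ldots,a_n) \sim_F o(b_1,\ldots,b_n)$ whenever $a_i \sim_F b_i$ for all $i$. A degree $d \in L$ is {\em admissible} if $\up d$ is an $\Omega$-filter. The set of admissible degrees is denoted by $D_\Omega$.
\end{definition}

The $\Omega$-filters are closed under intersections, so every subset of $L$ generates one.

\begin{lemma}\label{lem:ded}
Let $\Omega$ be $\{\fto\}$ or $\{\fto,\fand\}$. Then the $\Omega$-filters are the filters closed under $\fand$, and $D_\Omega$ is the set of idempotent elements.
\end{lemma}

\begin{proof}
A filter closed under $\fand$ is an $\Omega$-filter by~\eqref{eq:mult}. Conversely, let $F$ be an $\Omega$-filter and $f,g \in F$. Then $f \sim_F 1$ and $f \sim_F f \fand g$. Hence $(f \fto f) \sim_F (1 \fto f \fand g)$, which says that $f \fand g \in F$. Finally, $\up d$ is closed under $\fand$ iff $d \fand d = d$.
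\myend
\end{proof}

\begin{proposition}\label{prop:sub}
A set $D \subseteq L$ equals $D_\Omega$ for some $\Omega$ iff it contains $1$ and is closed under $\fand$ and arbitrary suprema. In that case a single unary connective suffices.
\end{proposition}

\begin{proof}
The relation $\sim_{\up 1}$ is equality. For $d = \sup_i d_i$, the relation $\sim_{\up d}$ is the intersection of the relations $\sim_{\up d_i}$. Hence $D_\Omega$ contains $1$ and is closed under suprema. Let $d,e \in D_\Omega$ and $d \fand e \leq (a_i \feq b_i)$ for all $i$. The elements $c_i = d \fand a_i \lor e \fand b_i$ satisfy $d \leq (a_i \feq c_i)$ and $e \leq (c_i \feq b_i)$. For $o \in \Omega$ we get $d \leq (o(\bar a) \feq o(\bar c))$ and $e \leq (o(\bar c) \feq o(\bar b))$. By~\eqref{eq:trans}, $d \fand e \in D_\Omega$.

Conversely, given $D$, let $o(a)$ be the greatest element of $D$ below $a$. If $d \in D$ and $d \fand a \leq b$, then $d \fand o(a)$ belongs to $D$ and is below $b$, so $d \fand o(a) \leq o(b)$. Thus $D \subseteq D_{\{o\}}$. If $d \in D_{\{o\}}$, then $d \leq (o(1) \feq o(d)) = o(d) \leq d$, so $d \in D$.
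\myend
\end{proof}

\begin{definition}
A {\em fuzzy bisimulation} between $\mM$ and $\mM'$ is a map $Z : \Delta \times \Delta' \to L$ such that, for all propositions, actions and states,
\begin{align}
Z(x,x') &\leq (p(x) \feq p(x')), \label{eq:B1}\\
Z(x,x') \fand \varrho(x,y) &\leq \textstyle\sup_{y' \in \Delta'} \varrho(x',y') \fand Z(y,y'), \label{eq:B2}\\
Z(x,x') \fand \varrho(x',y') &\leq \textstyle\sup_{y \in \Delta} \varrho(x,y) \fand Z(y,y'). \label{eq:B3}
\end{align}
It is an {\em $\Omega$-bisimulation} if all its values lie in $D_\Omega$. It is {\em pointwise} if, in each instance of \eqref{eq:B2} and~\eqref{eq:B3}, the left-hand side is below a single term of the supremum.
\end{definition}

The bisimulations of \cite[Definition~3.1]{Nguyen} are the pointwise ones. For image-finite models over a linear lattice, every fuzzy bisimulation is pointwise. By Proposition~\ref{prop:sub}, a supremum of $\Omega$-bisimulations is an $\Omega$-bisimulation, so the greatest one always exists.

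\begin{example}\label{ex:D}
We have $D_\emptyset = L$. Suppose next that $\Omega$ contains the Baaz projection, which sends $1$ to $1$ and everything else to $0$. An $\Omega$-filter with an element $f \neq 1$ then contains $0$. So the only $\Omega$-filters are $\{1\}$ and $L$, and the $\Omega$-bisimulations are the crisp ones. Finally, take the {\L}ukasiewicz t-norm and the single connective $a \mapsto \lfloor na \rfloor/n$. The proof of Proposition~\ref{prop:sub} gives $D_\Omega = \{0,\frac1n,\ldots,1\}$.
\myend
\end{example}

\section{Invariance Results}
\label{sec:inv}

\begin{theorem}\label{thm:inv}
Let $Z$ be an $\Omega$-bisimulation between any two models. Then $Z(x,x') \leq (\varphi(x) \feq \varphi(x'))$ for all $x \in \Delta$, $x' \in \Delta'$ and all formulas $\varphi$ of $\fPDL_\Omega$.
\end{theorem}

\begin{proof}
By simultaneous induction, we prove the assertion for formulas and the inequalities \eqref{eq:B2} and \eqref{eq:B3} for all programs in place of $\varrho$. By symmetry, it is enough to discuss~\eqref{eq:B2}.

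With $Z^-$ the converse of $Z$, this inequality reads $Z^- \circ \alpha \leq \alpha \circ Z^-$. It holds for actions and for the identity relation, and it is preserved by compositions and suprema. This covers $\circ$, $\cup$ and $^*$. For a test $\psi?$, only $y=x$ matters. In this case ${\fto} \in \Omega$, so $Z(x,x')$ is idempotent by Lemma~\ref{lem:ded}. Hence
\[ Z(x,x') \fand \psi(x) = Z(x,x') \fand Z(x,x') \fand \psi(x) \leq \psi(x') \fand Z(x,x'), \]
and the right-hand side is the term for $y'=x'$.

Constants are trivial and propositions are covered by~\eqref{eq:B1}. Every propositional constructor preserves $\sim_{\up Z(x,x')}$, because $Z(x,x')$ is admissible. For $\dia{\alpha}\psi$ and any $y$, the induction hypotheses give
\[ Z(x,x') \fand \alpha(x,y) \fand \psi(y) \leq \sup_{y'} \alpha(x',y') \fand Z(y,y') \fand \psi(y) \leq (\dia{\alpha}\psi)(x'). \]
Taking the supremum over $y$, and arguing symmetrically, we obtain the assertion for $\dia{\alpha}\psi$. The same argument applies to $\dia{\alpha}(\psi \to a)$ for every $a$. So the case $[\alpha]\psi$ follows from \eqref{eq:lat}--\eqref{eq:box}.
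\myend
\end{proof}

The next lemma describes exactly which pairs of values the formulas take at two given states. All remaining results rely on it. For $n \in \mathbb{N} \cup \{\infty\}$, put
\[ \mF_n(x,x') = \{ \varphi(x) \feq \varphi(x') \mid \varphi \in \fK_\Omega \text{ has modal depth at most } n \}, \]
and write $\mF$ for $\mF_\infty$.

\begin{lemma}\label{lem:pair}
The set $F = \mF_n(x,x')$ is an $\Omega$-filter. Moreover, $a \sim_F b$ iff some $\varphi \in \fK_\Omega$ of modal depth at most $n$ has $\varphi(x)=a$ and $\varphi(x')=b$.
\end{lemma}

\begin{proof}
Let $S$ be the set of pairs $(\varphi(x),\varphi(x'))$ for such $\varphi$. Suppose that $(a,b) \in S$ and $d = (a \feq b) \leq (a' \feq b')$. We claim that $(a',b') \in S$.

If $\varphi$ yields $(a,b)$, then $(\varphi \to a) \land (a \to \varphi)$ yields $(1,d)$. Using $b$ instead of $a$, we get $(d,1) \in S$. Hence $S$ contains $(a',\, d \fto a')$ and $(d \fto b',\, b')$. Their componentwise meet is $(a',b')$, since $a' \leq (d \fto b')$ and $b' \leq (d \fto a')$. This proves the claim.

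By the claim, $F$ is upward closed and $S = \{(a,b) \mid (a \feq b) \in F\}$. In particular, $F = \{d \mid (1,d) \in S\}$. As $S$ contains $(1,1)$ and is closed under $\land$ and the connectives of $\Omega$, the set $F$ is an $\Omega$-filter.
\myend
\end{proof}

\begin{corollary}
For every $d \notin D_\Omega$, there is a pointwise fuzzy bisimulation with the single value $d$ under which some formula of $\fK_\Omega$ is not invariant. In particular, all formulas of $\fPDL$ are invariant under all fuzzy bisimulations iff $\mL$ is a Heyting algebra.
\end{corollary}

\begin{proof}
Take two one-state models without successors, with $p(x)=1$ and $p(x')=d$ for all $p$, and let $Z(x,x')=d$. The $\Omega$-filter $\mF(x,x')$ includes $\up d$, which is not an $\Omega$-filter. So some $\varphi(x) \feq \varphi(x')$ lies outside $\up d$. The second assertion now follows from Lemma~\ref{lem:ded} and Theorem~\ref{thm:inv}.
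\myend
\end{proof}

\section{The Hennessy-Milner Property}
\label{sec:HM}

An $\Omega$-logic $\Lambda$ has the {\em Hennessy-Milner property} for a class of models if $E_\Lambda$ is the greatest $\Omega$-bisimulation between any two models of the class. We first give sufficient conditions, then prove their necessity, and finally turn to finite models.

\subsection{Sufficient Conditions}

\begin{definition}
An $\Omega$-filter $F$ is {\em regular} if
\begin{align}
&\inf F \in D_\Omega, \label{eq:C1}\\
&\inf_{f \in F}\,(c \lor b \fand f) = c \lor b \fand \inf F \quad\text{for all } b,c \in L. \label{eq:C2}
\end{align}
It is {\em weakly regular} if it satisfies \eqref{eq:C1} and the instances of \eqref{eq:C2} with $c=0$.
\end{definition}

An $\Omega$-filter with a least element is regular. For linear $\mL$ the two notions coincide, since $\lor$ then distributes over infima. If $F$ is closed under $\fand$ and satisfies \eqref{eq:C2} with $c=0$, then $m = \inf F$ is idempotent:
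\begin{equation}
m \fand m = \inf_{f \in F} (m \fand f) = \inf_{f,g \in F} (g \fand f) = m. \label{eq:idem}
\end{equation}
Thus \eqref{eq:C1} is redundant for all the logics of~\cite{Nguyen}.

Call a model {\em modally compact} if, for all $\varrho$, $x$ and all non-empty $\Gamma \subseteq \fK_\Omega$ closed under~$\land$,
\begin{equation}
\inf_{\varphi \in \Gamma} (\dia{\varrho}\varphi)(x) \ \leq \sup_{Y \subseteq \Delta \text{ finite}}\ \inf_{\varphi \in \Gamma}\ \sup_{y \in Y}\ \varrho(x,y) \fand \varphi(y). \label{eq:cpt}
\end{equation}

\begin{proposition}\label{prop:cpt}
\begin{enumerate}
\item Image-finite models are modally compact.
\item Witnessed and modally saturated models are modally compact. In such a model, the left-hand side of \eqref{eq:cpt} is at most $\inf_{\varphi \in \Gamma} (\varrho(x,y) \fand \varphi(y))$ for a single state $y$.
\item If $\mL$ is linear, then all modally saturated models are modally compact.
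\end{enumerate}
\end{proposition}

\begin{proof}
Let $a$ and $s$ be the left-hand and right-hand sides of~\eqref{eq:cpt}. For the first assertion, let $Y$ be the set of $\varrho$-successors of $x$. For the second, each $\varphi \in \Gamma$ has a state $y$ with $\varrho(x,y) \fand \varphi(y) \geq a$. Since $\Gamma$ is closed under $\land$, saturation gives one $y$ for all of $\Gamma$.

For the third, suppose that $s<a$. Choose $a'$ strictly between $s$ and $a$ if possible, and let $a'=a$ otherwise. In both cases, every set with supremum at least $a$ has a member that is at least $a'$. As before, saturation gives $y$ with $\varrho(x,y) \fand \varphi(y) \geq a'$ for all $\varphi \in \Gamma$. Then $s \geq a'$, a contradiction.
\myend
\end{proof}

\begin{theorem}\label{thm:HM}
Let $\Lambda$ be an $\Omega$-logic.
\begin{enumerate}
\item If every $\Omega$-filter is regular, then $\Lambda$ has the Hennessy-Milner property for modally compact models.
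\item If every $\Omega$-filter is weakly regular, then $\Lambda$ has the Hennessy-Milner property for witnessed and modally saturated models, and $E_\Lambda$ is pointwise between such models.
\end{enumerate}
For two given models, the hypothesis is needed only for the filters $\mF(x,x')$.
\end{theorem}

\begin{proof}
Let $E(x,x') = \inf \mF(x,x')$. By Theorem~\ref{thm:inv}, every $\Omega$-bisimulation $Z$ satisfies $Z \leq E_\Lambda \leq E$. So it suffices to show that $E$ is an $\Omega$-bisimulation, and a pointwise one in the second case. Its values are admissible by Lemma~\ref{lem:pair} and~\eqref{eq:C1}, and \eqref{eq:B1} is clear. By symmetry, only \eqref{eq:B2} remains.

Fix $\varrho$, $x$, $y$ and $x'$, and let $\Gamma = \{\varphi \in \fK_\Omega \mid \varphi(y)=1\}$. For every $\varphi \in \Gamma$,
\begin{equation}
E(x,x') \fand \varrho(x,y) \leq E(x,x') \fand (\dia{\varrho}\varphi)(x) \leq (\dia{\varrho}\varphi)(x'). \label{eq:step1}
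\end{equation}
Let $Y = \{y'_1,\ldots,y'_k\} \subseteq \Delta'$ and choose any $f_i \in \mF(y,y'_i)$. By Lemma~\ref{lem:pair}, there are $\varphi_i \in \Gamma$ with $\varphi_i(y'_i)=f_i$. Their conjunction is in $\Gamma$, and therefore
\[ \inf_{\varphi \in \Gamma}\ \sup_i\ \varrho(x',y'_i) \fand \varphi(y'_i) \ \leq\ \sup_i\ \varrho(x',y'_i) \fand f_i. \]
Take the infimum over $f_1$, then over $f_2$, and so on. At each step apply \eqref{eq:C2}, with $c$ the join of the other $k-1$ terms. This gives
\begin{equation}
\inf_{\varphi \in \Gamma}\ \sup_{y' \in Y}\ \varrho(x',y') \fand \varphi(y') \ \leq\ \sup_{y' \in Y}\ \varrho(x',y') \fand E(y,y'). \label{eq:step2}
\end{equation}
In the first case, \eqref{eq:step1}, \eqref{eq:cpt} and \eqref{eq:step2} yield~\eqref{eq:B2}. In the second case, Proposition~\ref{prop:cpt}(2) allows us to use a single set $Y=\{y'\}$. Then only $c=0$ is needed, and we obtain $E(x,x') \fand \varrho(x,y) \leq \varrho(x',y') \fand E(y,y')$.
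\myend
\end{proof}

Call an operation on $[0,1]$ {\em right-continuous} if it preserves limits of coordinatewise non-increasing sequences. Examples are the continuous operations and the two connectives of Example~\ref{ex:D}.

\begin{corollary}\label{cor:tnorm}
Let $\fand$ be a continuous t-norm on $[0,1]$, and let each member of $\Omega$ be either $\fto$ or right-continuous. Then every $\Omega$-logic has the Hennessy-Milner property for modally compact models, which include the image-finite and the modally saturated ones. In particular, between such models, the logical similarity of $\fPDL$, with or without $\&$, is the greatest fuzzy bisimulation with idempotent values.
\end{corollary}

\begin{proof}
Condition~\eqref{eq:C2} holds by continuity. It remains to prove \eqref{eq:C1} for an $\Omega$-filter of the form $F=(d,1]$. If ${\fto} \in \Omega$, then $\fto$ preserves $\sim_{\up d}$ by Lemma~\ref{lem:ded} and~\eqref{eq:idem}.

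Let $o \in \Omega$ be right-continuous and $d \leq (a_i \feq b_i)$ for all $i$. Choose $f_k \in F$ decreasing to $d$, and put $a_{i,k} = a_i \lor f_k \fand b_i$ and $b_{i,k} = b_i \lor f_k \fand a_i$. Then $f_k \leq (a_{i,k} \feq b_{i,k})$, so $o(\bar a_k) \sim_F o(\bar b_k)$ and hence $d \fand o(\bar a_k) \leq o(\bar b_k)$. The tuples $\bar a_k$ and $\bar b_k$ decrease to $\bar a$ and $\bar b$. In the limit, $d \fand o(\bar a) \leq o(\bar b)$. The other inequality is symmetric.
\myend
\end{proof}

\subsection{Necessity of the Conditions}

We now realize a given $\Omega$-filter by two states. With few propositions, its generators have to be spread over an infinite model. One must then prevent formulas such as $[\varrho^*]p$ from computing their infimum. The construction is given in~\ref{app}.

\begin{lemma}\label{lem:real}
Let $F$ be the $\Omega$-filter generated by a set $G$, where $|G| \leq |\SP|$ or $G$ is countable. There is an image-finite model with distinct states $v$ and $w$ such that $G \subseteq \mF(v,w)$ and $\varphi(v) \sim_F \varphi(w)$ for all formulas $\varphi$ of $\fPDL_\Omega$. If $|G| \leq |\SP|$, the model can be chosen to consist of two states without successors.
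\end{lemma}

\begin{theorem}\label{thm:nec}
Let $F$ be a non-regular $\Omega$-filter generated by a set $G$, where $|G| \leq |\SP|$ or $G$ is countable. Then there is an image-finite model $\mM$ such that, for every $\Omega$-logic $\Lambda$, the relation $E_\Lambda$ is not an $\Omega$-bisimulation between $\mM$ and itself. If $|G| \leq |\SP|$, then $\mM$ can be chosen with at most four states. If, in addition, $F$ is not weakly regular, then $\mM$ can also be chosen witnessed.
\end{theorem}

\begin{proof}
Take the model of Lemma~\ref{lem:real}. By Lemma~\ref{lem:pair}, $\mF(v,w)=F$, and so $E_\Lambda(v,w)=\inf F$. If \eqref{eq:C1} fails, we are done. Otherwise there are $b$ and $c$ with
\[ t := \inf_{f \in F}\,(c \lor b \fand f) \ >\ c \lor b \fand \inf F, \]
and we take $c=0$ if $F$ is not weakly regular. Fix an action $\varrho$ and add two states $u_1$ and $u_2$ with
\[ \varrho(u_1,v)=t, \qquad \varrho(u_2,v)=c, \qquad \varrho(u_1,w)=\varrho(u_2,w)=b. \]
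All other new degrees, including the values of propositions at $u_1$ and $u_2$, are $0$. The values of formulas at the old states do not change.

Let $\chi$ be any formula of $\fPDL_\Omega$ and $f = (\chi(v) \feq \chi(w)) \in F$. Then
\begin{equation}
t \fand \chi(v) \leq (c \lor b \fand f) \fand \chi(v) \leq c \fand \chi(v) \lor b \fand \chi(w). \label{eq:root}
\end{equation}
Since $c \leq t$, the formula $\dia{\varrho}\chi$ has the same value at $u_1$ and $u_2$. This is trivially true for the other actions too.

We claim that $\varphi(u_1)=\varphi(u_2)$ for all $\varphi$, and use induction. Only the modal cases need an argument. For $\dia{\alpha}\psi$, consider a word $s \in W(\alpha)$. The value of $\dia{s}\psi$ at $u_i$ is the product of the values at $u_i$ of the formulas tested before the first action of $s$ and of one more formula. That formula is $\psi$ if $s$ has no action, and it begins with the diamond of an action otherwise. Each factor is the same for $i=1,2$, by the induction hypothesis or the previous paragraph. Lemma~\ref{lem:words} gives the claim for $\dia{\alpha}\psi$. The argument also applies to $\psi \to a$, so \eqref{eq:box} gives the claim for $[\alpha]\psi$.

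Thus $E_\Lambda(u_1,u_2)=1$. Condition~\eqref{eq:B2} for $x=u_1$, $x'=u_2$ and $y=v$ would give $t \leq c \lor b \fand \inf F$, which is false. Finally, suppose that $c=0$ and that $v$ and $w$ have no successors. By~\eqref{eq:root}, the state $w$ is a witness at both $u_1$ and $u_2$, so the model is witnessed.
\myend
\end{proof}

\begin{corollary}\label{cor:exact}
The following assertions are equivalent:
\begin{enumerate}
\item every $\Omega$-filter is regular;
\item over every signature, every $\Omega$-logic has the Hennessy-Milner property for modally compact models;
\item over every signature, some $\Omega$-logic has the Hennessy-Milner property for image-finite models.
\end{enumerate}
If every $\Omega$-filter is countably generated, as is the case for $L=[0,1]$, then (2) and (3) may be restricted to any one signature. Likewise, the Hennessy-Milner property holds over every signature for witnessed and modally saturated models iff every $\Omega$-filter is weakly regular.
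\end{corollary}

This is immediate from Theorems~\ref{thm:HM} and~\ref{thm:nec}. For $\Omega=\emptyset$ and a left-continuous t-norm, regularity of the filters $(d,1]$ means right-continuity of the t-norm. So the continuity assumption of \cite[Theorem~5.2]{Nguyen} cannot be dropped for any such t-norm.

\subsection{Image-Finite and Finite Models}

For image-finite models, the only obstacle is the passage from the filter $\mF(x,x')$ to its infimum. The filters themselves admit a back-and-forth description without any regularity assumption.

Let $\mZ$ assign an $\Omega$-filter to each pair in $\Delta \times \Delta'$. Let $(T\mZ)(x,x')$ be the $\Omega$-filter generated by all elements of the following three kinds:
\begin{align}
& p(x) \feq p(x'), \label{eq:G1}\\
& \varrho(x,y) \fto \textstyle\sup_{y'} \varrho(x',y') \fand g(y'), && \text{where } g(y') \in \mZ(y,y') \text{ for all } y', \label{eq:G2}\\
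& \varrho(x',y') \fto \textstyle\sup_{y} \varrho(x,y) \fand g(y), && \text{where } g(y) \in \mZ(y,y') \text{ for all } y. \label{eq:G3}
\end{align}
Call $\mZ$ a {\em filter bisimulation} if $T\mZ \subseteq \mZ$ at every pair. A map $Z$ with admissible values is an $\Omega$-bisimulation iff $\up Z$ is a filter bisimulation. Note that smaller filters stand for greater degrees.

\begin{theorem}\label{thm:filter}
Between image-finite models, $\mF_{n+1} = T\mF_n$ for all $n \in \mathbb{N}$, and $\mF$ is the least filter bisimulation.
\end{theorem}

\begin{proof}
We prove the equality for $n=\infty$ as well. Consider an element \eqref{eq:G2} for $\mZ=\mF_n$. By Lemma~\ref{lem:pair}, a finite conjunction $\psi$ of depth at most $n$ has $\psi(y)=1$ and $\psi(y') \leq g(y')$ for all $\varrho$-successors $y'$ of $x'$. The element is then at least $(\dia{\varrho}\psi)(x) \fto (\dia{\varrho}\psi)(x')$, so it lies in $\mF_{n+1}(x,x')$. The elements \eqref{eq:G3} are symmetric and the elements \eqref{eq:G1} are clear. Hence $T\mF_n \subseteq \mF_{n+1}$.

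Conversely, let $H=(T\mF_n)(x,x')$ and let $\psi$ have depth at most $n$. For each $\varrho$-successor $y$ of $x$, take the element \eqref{eq:G2} with $g(y') = (\psi(y) \feq \psi(y'))$. The meet $h$ of these finitely many elements is in $H$, and $h \fand \varrho(x,y) \fand \psi(y) \leq (\dia{\varrho}\psi)(x')$ for all $y$. Together with the symmetric argument, this gives $(\dia{\varrho}\psi)(x) \sim_H (\dia{\varrho}\psi)(x')$. Every formula of depth at most $n+1$ is a propositional combination of such formulas, propositions and constants. Hence $\mF_{n+1}(x,x') \subseteq H$.

In particular, $T\mF=\mF$. Similarly, $\mF_0(x,x')$ is generated by the elements~\eqref{eq:G1}. As $T$ is monotone, every filter bisimulation includes each $\mF_n$ with $n \in \mathbb{N}$, and hence their union $\mF$.
\myend
\end{proof}

We use this description to obtain a much weaker condition for $\fPDL$ on finite models.

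\begin{theorem}\label{thm:fin}
Let the signature be finite, let $\Omega$ be $\{\fto\}$ or $\{\fto,\fand\}$, and let $\Lambda$ be an $\Omega$-logic.
\begin{enumerate}
\item If $\mL$ is linear, then $\Lambda$ has the Hennessy-Milner property for finite models iff
\begin{equation}
\inf_n\,(b \fand a^n) = b \fand \inf_n a^n \quad\text{for all } a,b \in L. \label{eq:P}
\end{equation}
\item If every $a \in L$ satisfies $a^k=a^{k+1}$ for some $k$, in particular if $\mL$ is a Heyting algebra, then $\Lambda$ has the Hennessy-Milner property for finite models.
\end{enumerate}
When the property holds by (1) or (2), the infimum defining $E_\Lambda$ may be restricted to the formulas of $\fK_\Omega$ of modal depth less than $N=|\Delta|+|\Delta'|$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:ded}, the $\Omega$-filter generated by $a$ is $F_a = \{b \mid b \geq a^n \text{ for some } n\}$, and every finitely generated $\Omega$-filter has this form. If \eqref{eq:P} fails, then some $F_a$ is not regular, and Theorem~\ref{thm:nec} gives a finite counterexample.

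Now assume either that $\mL$ is linear and satisfies \eqref{eq:P}, or the hypothesis of~(2). Then every $F_a$ is regular: by \eqref{eq:idem} in the first case, and because it has a least element in the second. By Theorem~\ref{thm:HM}, it suffices to show that $\mF=\mF_{N-1}$ and that each $\mF_n(x,x')$ with $n \in \mathbb{N}$ is finitely generated. We work in the disjoint union of the two models, which does not change the values of formulas. So $x,x',y,y'$ range over all $N$ states.

{\em Step 1: $\mF=\mF_{N-1}$.} For an $\Omega$-filter $H$, write $x \equiv^H_n x'$ if $\mF_n(x,x') \subseteq H$. By~\eqref{eq:trans}, this is an equivalence relation. It becomes finer when $n$ grows or $H$ shrinks. We prove by induction on $n$ that, for every $H$, if $\equiv^H_{n+1}$ differs from $\equiv^H_n$, then it has at least $n+2$ classes. The case $n=0$ is clear.

Let $n \geq 1$, and let $\mF_n(x,x') \subseteq H$ but $\mF_{n+1}(x,x') \not\subseteq H$. The $\Omega$-filter generated by $H$ and $\mF_{n-1}(y,y')$ is
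\[ H_{y,y'} = \{ b \mid b \geq h \fand f \text{ for some } h \in H \text{ and } f \in \mF_{n-1}(y,y') \}. \]
Suppose that $\mF_n(y,y') \subseteq H_{y,y'}$ for all $y$ and $y'$, and consider a generator \eqref{eq:G2} of $\mF_{n+1}(x,x')$. As there are finitely many states, we can find one $h \in H$ and elements $\tilde g(y') \in \mF_{n-1}(y,y')$ with $g(y') \geq h \fand \tilde g(y')$ for all $y'$. The generator is then at least
\[ h \fand \big(\varrho(x,y) \fto \textstyle\sup_{y'} \varrho(x',y') \fand \tilde g(y')\big). \]
The second factor lies in $\mF_n(x,x') \subseteq H$ by Theorem~\ref{thm:filter}, so the generator lies in $H$. The same holds for the generators \eqref{eq:G3}, and trivially for~\eqref{eq:G1}. This contradicts $\mF_{n+1}(x,x') \not\subseteq H$.

Hence, for some $H'=H_{y,y'}$, the relations $\equiv^{H'}_n$ and $\equiv^{H'}_{n-1}$ differ at $(y,y')$. By induction, $\equiv^{H'}_n$ has at least $n+1$ classes. Since $H \subseteq H'$, so does $\equiv^H_n$, and its proper refinement $\equiv^H_{n+1}$ has at least $n+2$.

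No relation here has $N+1$ classes. Taking $H=\mF_{N-1}(x,x')$, we conclude that $\mF_N(x,x') = \mF_{N-1}(x,x')$ for all $x$ and $x'$. By Theorem~\ref{thm:filter}, $\mF=\mF_{N-1}$.

{\em Step 2: finite generation.} We use induction on $n$. The filters $\mF_0(x,x')$ are finitely generated because $\SP$ is finite. For the step, the generators \eqref{eq:G2} and \eqref{eq:G3} fall into finitely many families, according to the action and the state on the left of $\fto$. By the induction hypothesis, each family generates the same $\Omega$-filter as a non-increasing sequence
\[ e_k = (r \fto t_k), \qquad t_k = s_1 \fand a_1^k \lor \cdots \lor s_N \fand a_N^k \qquad (k \geq 1), \]
for suitable $r,s_i,a_i \in L$. We show that one $e_k$ generates this filter. Under the hypothesis of~(2), the sequence is eventually constant.

Let $\mL$ be linear. If $r \leq t_k$ for all $k$, then every $e_k$ is $1$. Otherwise, choose $k$ with $t_k<r$ and $i$ with $t_{k+1} = s_i \fand a_i^{k+1}$, and put $e=e_{k+1}$. Then
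\[ e \fand s_i \fand a_i^k \leq e \fand r \leq s_i \fand a_i^{k+1}. \]
By induction on $l \geq 1$, it follows that $e^l \fand r \leq s_i \fand a_i^{k+l} \leq t_{k+l}$. Thus $e_{k+l} \geq e^l$, and the whole sequence lies in $F_e$.
\myend
\end{proof}

\begin{example}\label{ex:lattices}
Consider a signature with one action and one proposition $p$.
\begin{enumerate}
\item Let $\fand$ be the ordinal sum of two copies of the {\L}ukasiewicz t-norm, on $[0,\frac12]$ and $[\frac12,1]$. Its idempotents are $0$, $\frac12$ and $1$. Take states without successors with $p(x)=1$ and $p(x')=\frac34$. The greatest fuzzy bisimulation relates them to the degree $\frac34$, and the greatest crisp one to the degree $0$. By Corollary~\ref{cor:tnorm}, their logical similarity in $\fPDL$ is $\frac12$.

\item Let $L=[0,\frac12] \cup \{1\}$. For $a,b \leq \frac12$, let $a \fand b$ be $\frac14$ if $a,b>\frac14$, and $0$ otherwise. All products of three such elements are $0$, and $\fand$ preserves suprema, so this is a complete residuated lattice. The only filters closed under $\fand$ are $\{1\}$ and $L$. Hence $\fPDL$ has the Hennessy-Milner property for modally compact models. On the other hand, the filter $\{a \mid a>\frac14\}$ violates \eqref{eq:C2} for $b=\frac12$ and $c=0$. So $\fand$ is not continuous, and $\fK$ lacks the property for image-finite models.

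\item The nilpotent minimum on $[0,1]$ is given by $a \fand b=\min\{a,b\}$ if $a+b>1$, and $0$ otherwise. It satisfies $a^2=a^3$, so $\fPDL$ has the property for finite models. It lacks the property for image-finite models, since $(\frac12,1]$ is closed under $\fand$ and $\frac12$ is not idempotent.

\item Let $\mL$ be the Heyting algebra of open subsets of $\mathbb{R}$. Here $\fand$ distributes over non-empty infima. So $\fPDL$ has the property for witnessed and modally saturated models, and by Theorem~\ref{thm:fin} also for finite models. The filter of open neighborhoods of $0$ violates \eqref{eq:C2} for $b=\mathbb{R}$ and $c=\mathbb{R}\setminus\{0\}$. Hence neither $\fK$ nor $\fPDL$ has the property for image-finite models.
\myend
\end{enumerate}
\end{example}

\section{Related Work and Discussion}
\label{sec:rw}

The closest work is~\cite{Nguyen}. Our proof of Theorem~\ref{thm:inv} follows the induction used there. Our proof of Theorem~\ref{thm:HM} adapts the classical argument of~\cite{HM85}, and it uses Nguyen's device of comparing a formula with the constant that names its value at a state. The new elements are the restriction to admissible values, the description of logical similarity by $\Omega$-filters, the necessity results and the treatment of finite models. Unlike our results, the invariance theorem of~\cite{Nguyen} also applies to witnessed models over incomplete lattices. Converse programs and nominals, which are covered in~\cite{NguyenMin}, are not considered here.

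Bisimulations for Heyting-valued modal logics were studied by Eleftheriou {\em et al.}~\cite{EKN}. Stankovi\'c {\em et al.}~\cite{SCI} proved Hennessy-Milner theorems for several kinds of fuzzy bisimulation over complete linear Heyting algebras. For the kind considered here and a finite signature, Theorem~\ref{thm:fin} and Example~\ref{ex:lattices}(4) show that linearity can be dropped for finite models but not for image-finite ones.

Marti and Metcalfe~\cite{MM} and Diaconescu~\cite{Diaconescu} gave exact algebraic conditions, over chains, under which two-valued modal equivalence coincides with crisp bisimilarity. B\'ilkov\'a and Dost\'al~\cite{BD} studied this question coalgebraically. Those exact conditions do not presuppose a constant for each truth value, but they do not describe intermediate degrees of similarity. That the Baaz projection leads to crisp bisimulations is known from~\cite{Fan,FanLiau,NguyenCrisp}. In our setting it is the case $D_\Omega=\{0,1\}$.

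Forster {\em et al.}~\cite{Forster} proved quantitative Hennessy-Milner theorems for coalgebras over several classes of quantales. They cover many more types of system than we do. Their propositional connectives are non-expansive, which corresponds to $D_\Omega=L$. Distributivity of $\lor$ and $\fand$ over arbitrary infima was used in~\cite{CIJD,NMS} to show that the infimum of the finite approximations is a fuzzy bisimulation. Condition~\eqref{eq:C2} is a restriction of these laws to $\Omega$-filters.

Several of our tools are variants of known ones. Lemma~\ref{lem:ded} reflects the usual correspondence between congruences and filters closed under $\fand$~\cite{Hajek}. The connective in Proposition~\ref{prop:sub} is the conucleus of a subquantale~\cite{Rosenthal}. Step~1 of Theorem~\ref{thm:fin} combines the usual counting of equivalence classes with an argument akin to fixed-point elimination in Heyting algebras~\cite{GGS}. The pairs of states in the appendix are modeled on the processes that separate the finite approximations of bisimilarity~\cite{HM85,KS}.

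\section{Conclusions}
\label{sec:conc}

Over a complete residuated lattice, a set of connectives affects the matching notion of fuzzy bisimulation only through its admissible degrees. With this notion, invariance holds in all models. The Hennessy-Milner property holds over all signatures for image-finite models exactly when the $\Omega$-filters are regular, and for witnessed and modally saturated models exactly when they are weakly regular. As a result, $\fPDL$ with implication, tests and strong conjunction has a bisimulation characterization on modally saturated models under every continuous t-norm.

Two questions remain open. For finite models over a finite signature, our exact condition covers only linear lattices and the logics of Theorem~\ref{thm:fin}; we do not know one for $\fK$ or for general lattices. Moreover, Lemma~\ref{lem:pair} uses all truth constants, and we have not determined which smaller sets of constants suffice.

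\appendix

\section{Proof of Lemma~\ref{lem:real}}
\label{app}

Recall that tests occur only if ${\fto} \in \Omega$. In that case $F$ is closed under $\fand$ by Lemma~\ref{lem:ded}, and $\sim_F$ is preserved by $\fand$ and $\fto$. In the inductions below, tested formulas count as subformulas.

\medskip
\noindent{\bf The case $|G| \leq |\SP|$.}
Take two states $v$ and $w$ without successors. Choose distinct propositions $p_g$ for $g \in G$, and set $p_g(v)=1$ and $p_g(w)=g$. All other propositions have the value $0$. Clearly, $G \subseteq \mF(v,w)$.

We prove $\varphi(v) \sim_F \varphi(w)$ by induction. The atomic and propositional cases are immediate. For $\dia{\alpha}\psi$ and $[\alpha]\psi$, only the words of $W(\alpha)$ without actions contribute, and there are finitely many of them. So the value is the same finite combination, at $v$ and at $w$, of the values of $\psi$ and of the tested formulas. The combination uses $0$, $1$, $\land$, $\lor$ and, only if there are tests, $\fand$ and $\fto$. It therefore preserves $\sim_F$.

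\medskip
\noindent{\bf The countable case.}
The case $G=\emptyset$ is covered above, so let $G=\{g_1,g_2,\ldots\}$, with repetitions allowed. Fix $\varrho \in \SA$ and $p \in \SP$, and give all other actions and propositions the value $0$. The states are $v_n$, $w_n$, $A_{n,k}$ and $B_{n,k}$, for $n \geq 1$ and $0 \leq k \leq n$. The relation $\varrho$ has the value $1$ on the following edges, where $0 \leq k<n$, and $0$ elsewhere:
\begin{align*}
v_n &\longrightarrow v_{n+1},\ A_{n,n}, & A_{n,k+1} &\longrightarrow A_{n,k},\ B_{n,k},\\
w_n &\longrightarrow w_{n+1},\ B_{n,n}, & B_{n,k+1} &\longrightarrow A_{n,k}.
\end{align*}
The proposition $p$ has the value $0$ at $v_n$ and $w_n$, the value $g_n$ at $B_{n,0}$, and the value $1$ elsewhere. Put $v=v_1$ and $w=w_1$.

We first show that $g_n \in \mF(v,w)$. Fix $n$, and let $\psi_0=p$ and $\psi_{k+1}=\dia{\varrho}(\psi_k \to g_n)$. By induction, $\psi_k(A_{n,k})=1$ and $\psi_k(B_{n,k})=g_n$ for $k \leq n$. Next, let $\chi_n=\dia{\varrho}(p \land \psi_n)$ and $\chi_j=\dia{\varrho}((p \to 0) \land \chi_{j+1})$ for $1 \leq j<n$. By downward induction, $\chi_j(v_j)=1$ and $\chi_j(w_j)=g_n$. The formula $\chi_1$ is as required.

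Call $\{v_n,w_n\}$ a {\em twin pair of level $n$}, and $\{A_{n,k},B_{n,k}\}$ a {\em twin pair of level $k$}. For a twin pair $\{x,x'\}$, every path from $x$ can be matched by a path of the same length from $x'$ so that the two states at each position are equal or form a twin pair. For paths of positive length, this is done as follows.
\begin{itemize}
\item If $x=B_{n,k}$, its successor is also a successor of $x'$. The two paths coincide after the initial position.
\item Let $x=A_{n,k}$. The first step from $x'$ leads to $A_{n,k-1}$. If the given path also goes there, the two paths coincide from then on. If it goes to $B_{n,k-1}$, continue by the previous item.
\item If $x$ is $v_n$ or $w_n$, follow the pairs $\{v_j,w_j\}$. If the path leaves them, it reaches a pair $\{A_{j,j},B_{j,j}\}$, and we continue by the previous items.
\end{itemize}
Starting from $\{A_{n,k},B_{n,k}\}$, the only other twin pair that can be met is $\{A_{n,k-1},B_{n,k-1}\}$. Starting from $\{v_n,w_n\}$, the twin pairs that can be met are $\{v_j,w_j\}$, $\{A_{j,j},B_{j,j}\}$ and $\{A_{j,j-1},B_{j,j-1}\}$ with $j \geq n$. Consequently:
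\begin{quote}
$(*)$ For every $m$ and every initial twin pair, the set $P$ of twin pairs of level less than $m$ that are met by some matched paths is finite. It is empty if the initial level is at least $m+1$. Two matched paths meet each pair at most once.
\end{quote}

We now prove, by induction on $\varphi \in \fPDL_\Omega$, that
\begin{enumerate}
\item[(i)] $\varphi(x) \sim_F \varphi(x')$ for every twin pair $\{x,x'\}$;
\item[(ii)] there is $m$ such that $\varphi(x)=\varphi(x')$ for every twin pair of level at least $m$.
\end{enumerate}
Both assertions hold for constants and propositions, with $m=1$, and they are preserved by the propositional constructors.

Let $\varphi$ be $\dia{\alpha}\psi$ or $[\alpha]\psi$. Let $\Theta$ consist of $\psi$ and the formulas tested in $\alpha$, and choose $m$ as in (ii) for all of them. Fix a twin pair $\{x,x'\}$, take $P$ from $(*)$, and put
\[ h = \inf \{ \theta(y) \feq \theta(y') \mid \theta \in \Theta,\ \{y,y'\} \in P \}. \]
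This is a finite meet, so $h \in F$ by (i). With $K$ from Lemma~\ref{lem:words}, let $d=h^{K|P|}$ if $\alpha$ has tests, and $d=h$ otherwise. In both cases $d \in F$, and $d=1$ if $P$ is empty.

A word $s \in W(\alpha)$ that contains an action other than $\varrho$ contributes $0$ to $\dia{\alpha}\psi$. For any other word, $(\dia{s}\psi)(x)$ is a supremum over the paths from $x$ with as many edges as $s$ has actions. Each path contributes a product of values of formulas from $\Theta$, with at most $K$ factors at each position. If $\alpha$ has no tests, the product has only one factor. Compare it with the product for the same word along the matching path from $x'$. Corresponding factors are equal, except at positions that carry a pair from $P$, and there $h \fand \theta(y) \leq \theta(y')$. Hence $d \fand (\dia{s}\psi)(x) \leq (\dia{s}\psi)(x')$. By symmetry and Lemma~\ref{lem:words},
\[ d \leq \big( (\dia{\alpha}\psi)(x) \feq (\dia{\alpha}\psi)(x') \big). \]
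By~\eqref{eq:mult}, the same $m$, $h$ and $d$ work for $\psi \to a$ in place of $\psi$, for every $a \in L$. So \eqref{eq:lat}--\eqref{eq:box} give the same bound for $[\alpha]\psi$. This proves (i) for $\varphi$, and also (ii) with $m+1$ in place of $m$.

Assertion (i) for the pair $\{v_1,w_1\}$ completes the proof.
\myend

\end{document}
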